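# A short proof, with a correction, of the convergence rates of P-splines in varying coefficient models with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hendrickx, Janssen and Verhasselt (2018) state $L_2$-rates for two P-spline estimators in a varying coefficient model with a right censored response. We give a short proof of their first rate, with a smaller penalty term. It uses their assumptions and a lower bound on the censoring survival function and its estimator, which their proof also uses and which cannot simply be omitted. Their second rate is false as printed: a counterexample shows that a factor tending to zero must be removed from the censoring terms. We prove the corrected rate under explicit regularity conditions on the variance model, the error distribution and the truncation points. The proofs need no derivative estimates and no entropy bounds.

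**keywords:** Censoring, Convergence rates, Kaplan–Meier estimator, P-splines, Varying coefficient model

## 1 Introduction

In a varying coefficient model ([11]) the regression coefficients are unknown functions of further covariates. They can be estimated with regression splines ([15]) or with the P-splines of [9], as in [2]. Under right censoring, least squares remains usable once the observations are replaced by synthetic responses with the right conditional mean. The synthetic responses of [17], [18] and [10] involve only the censoring distribution, whereas those of [5] and [13] also involve the regression model. In varying coefficient models, [24] combined the first kind with kernel smoothing, and Hendrickx, Janssen and Verhasselt [12] combined both kinds with P-splines.

The main consistency result of [12], their Theorem 1, gives a rate for each kind of transformation. Its proof uses an expansion of the penalized inverse from [2] and five lemmas. One lemma estimates derivatives of the fitted curves. Another, on the Kaplan–Meier estimator of the error distribution, is left to an adaptation of [23]. We know of no other proof.

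We replace this argument by three short lemmas. The main device is to cut the range of each effect modifier into cells and to measure the error of a fit by the root mean square of its suprema over the cells. This norm has the same rate as the $L_2$-norm. It also bounds the displacement of all residuals in a cell by a single number, so that the residual Kaplan–Meier estimator can be handled by applying the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality in each cell.

We do not prove Theorem 1 of [12] literally as printed, because in that form it is false (Proposition 1). We prove its first rate in a stronger form, under a positivity condition that the original proof uses without listing it. We prove its second rate with a necessary correction, under further regularity conditions that are likewise implicit there. The asymptotic normality results of [12] are not reproved.

Several ingredients are borrowed. Lemma 1 adapts the standard analysis of series least squares ([14]), with the Gram matrix controlled by matrix concentration as in [3] and [7]. Treating estimated responses as perturbed inputs of a linear smoother is familiar from [16] and, for censored data, [21]; those papers use sample splitting. Our norm is a rescaled Wiener amalgam norm (see [1]). Passing to the cumulative hazard is classical ([4]), and so is comparing indicators of residuals with indicators of errors (see [19] and [6] for models of growing dimension).

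Sections 2–4 describe the model and the estimators. Section 5 states the results and Section 6 summarizes them. The assumptions and all proofs are in the Appendix. Statement numbers quoted from [12] refer to its author version.

## 2 Model description

Let $V=(\mathbf U,\mathbf X)$, where $\mathbf U\in\prod_{p=1}^d[a_p,b_p]$ and $\mathbf X\in\mathbb R^d$. The model is

$$Y=m(V)+\sigma(V)\varepsilon,\qquad m(V)=\mathbf X'\boldsymbol\beta(\mathbf U)=\sum_{p=1}^dX_p\beta_p(U_p).$$

The error $\varepsilon$ is independent of $V$, with mean zero, variance one and distribution function $F$. The response $Y$ and the censoring time $C$ are non-negative, continuous and independent given $V$. We write $G(t|v)=P(C>t\mid V=v)$. As the mean-preserving identity of [12] requires, $G(Y|V)>0$ almost surely.

The data are $n$ independent copies $(Z_i,\Delta_i,V_i)$ of $(Z,\Delta,V)$, where $Z=Y\wedge C$ and $\Delta=1_{\{Y\le C\}}$. Put $\mathcal X_n=(V_1,\dots,V_n)$. Suprema over $v$ are taken over the range of $V$.

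## 3 P-spline estimator

For each $p$, let $B_{p1},\dots,B_{pM_p}$ be the normalized B-splines of a fixed degree on equidistant knots in $[a_p,b_p]$. For $\boldsymbol\alpha\in\mathbb R^{\mathcal D}$, where $\mathcal D=\sum_pM_p$, let $\mathbf B\boldsymbol\alpha$ be the vector of functions with $p$-th component $\sum_l\alpha_{pl}B_{pl}(u_p)$. The design matrix $\mathbf R$ has rows $\mathbf R_i'$ defined by $\mathbf R_i'\boldsymbol\alpha=\mathbf X_i'(\mathbf B\boldsymbol\alpha)(\mathbf U_i)$.

The penalty matrix $\mathbf Q$ is block diagonal with blocks $\lambda_p\mathbf D_{k_p}'\mathbf D_{k_p}$, where $\lambda_p>0$ and $\mathbf D_{k_p}$ takes differences of a fixed order $k_p\ge1$. The P-spline fit to a response vector $\mathbf T\in\mathbb R^n$ is

$$\mathcal S\mathbf T=\mathbf B(\mathbf R'\mathbf R+\mathbf Q)^{-1}\mathbf R'\mathbf T .$$

We write $M=\max_pM_p$ and $\lambda=\max_p\lambda_p$; these are $m_{\max}$ and $\lambda_{\max}$ in [12].

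## 4 Data transformation approaches

The truncation points $\tau_1(v),\tau_2(v)>0$ below are non-random and may depend on $n$. They lie below the upper endpoint of the distribution of $Z$ given $V=v$.

### 4.1 Method 1: model independent transformations

Fix $\gamma\in\mathbb R$ and put

$$\psi_1(v,z)=(1+\gamma)\int_0^z\frac{dt}{G(t|v)},\qquad \varphi_1(v,z)=\psi_1(v,z)-\frac{\gamma z}{G(z|v)},$$

$$Y_1^*=\Delta\varphi_1(V,Z)+(1-\Delta)\psi_1(V,Z).$$

Given $(Y,V)$, the variables $1_{\{C>t\}}$ and $\Delta$ have means $G(t|V)$ and $G(Y|V)$. Hence

$$\mathbb E(Y_1^*\mid Y,V)=Y. \tag{4.1}$$

Let $\hat G$ be any estimator of $G$. If $Z_i\le\tau_1(V_i)$, then $\hat Y_{1i}^*$ is $Y_{1i}^*$ computed with $\hat G$ in place of $G$. Otherwise $\hat Y^*_{1i}=Z_i$. The estimators are $\hat{\boldsymbol\beta}_1=\mathcal S\hat{\mathbf Y}_1^*$ and $\hat m(v)=\mathbf x'\hat{\boldsymbol\beta}_1(\mathbf u)$.

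### 4.2 Method 2: model dependent transformations

This method needs a variance estimate, which is based on a second model $\sigma^2(v)=\mathbf x'\boldsymbol\theta(\mathbf u)$. Put

$$\hat T_i=\hat w_i\{Z_i-\hat m(V_i)\}^2,\qquad \hat w_i=\begin{cases}\Delta_i/\hat G(Z_i|V_i)&\text{if }Z_i\le\tau_1(V_i),\\ 1&\text{otherwise.}\end{cases}$$

Let $\hat{\boldsymbol\theta}$ be the P-spline fit to $\hat{\mathbf T}$, possibly with its own basis and penalty, and let $\hat\sigma^2(v)=\mathbf x'\hat{\boldsymbol\theta}(\mathbf u)$. Define

$$E=\frac{Z-m(V)}{\sigma(V)},\qquad S=\frac{\tau_2(V)-m(V)}{\sigma(V)},\qquad \Psi(F;e,s)=\frac{\int_{(e,s]}t\,dF(t)}{1-F(e)},$$

$$Y_2^*=\Delta Z+(1-\Delta)\{m(V)+\sigma(V)\Psi(F;E\wedge S,S)\}.$$

Replacing $m,\sigma$ by $\hat m,\hat\sigma$ gives $\hat E_i$ and $\hat S_i$. Replacing also $F$ by

$$\hat F(t)=1-\prod_{i:\hat E_i\le t}\Big(1-\frac1{\#\{j:\hat E_j\ge\hat E_i\}}\Big)^{\Delta_i}$$

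gives $\hat Y_{2i}^*$. The estimator is $\hat{\boldsymbol\beta}_2=\mathcal S\hat{\mathbf Y}_2^*$. Because of the truncation it is compared, as in [12], with $\tilde{\boldsymbol\beta}_2=\mathcal S\,\mathbb E(\mathbf Y_2^*\mid\mathcal X_n)$.

## 5 Asymptotic behavior

**Definition 1.** For a bounded $\mathbf g=(g_1,\dots,g_d)'$, let $\rho(\mathbf g)=\min_{\boldsymbol\alpha}\|\mathbf g-\mathbf B\boldsymbol\alpha\|_\infty$. Put $\rho_n=\rho(\boldsymbol\beta)$ and

$$\begin{aligned}
\delta_n&=\sup_v\Big\{\tau_1(v)\sup_{t\le\tau_1(v)}|\hat G(t|v)-G(t|v)|\Big\},\\
\kappa_n&=\sup_v\max_{\phi=\varphi_1,\psi_1}\mathbb E\big[1_{\{Z>\tau_1(V)\}}|Z-\phi(V,Z)|\;\big|\;V=v\big],\\
\kappa_{\sigma,n}&=\sup_v\mathbb E\big[1_{\{Z>\tau_1(V)\}}\{Z-m(V)\}^2\,|1-\Delta/G(Z|V)|\;\big|\;V=v\big].
\end{aligned}$$

In this notation, the two rates printed in Theorem 1 of [12] are

$$\|\hat{\boldsymbol\beta}_1-\boldsymbol\beta\|_{L_2}=O_p\Big(\sqrt{M/n}+\frac{\lambda M^{3/2}}n+\rho_n+\delta_n+\kappa_n\Big), \tag{5.1}$$

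$$\|\hat{\boldsymbol\beta}_2-\tilde{\boldsymbol\beta}_2\|_{L_2}=O_p\Big(\sqrt{M/n}+\frac{\log n}{\sqrt n}+\frac{\lambda M^{3/2}}n+\rho_n+\frac{\delta_n+\kappa_n+\kappa_{\sigma,n}}{\sqrt M}\Big). \tag{5.2}$$

Our rates are

$$r_n=\sqrt{M/n}+\frac{\lambda M}{n}+\rho_n+\delta_n+\kappa_n,\qquad s_n=r_n+\kappa_{\sigma,n}.$$

Assumptions A–C in Section 7.1 are those of [12]. Assumption R spells out the regularity conditions that their proof uses without listing them.

**Theorem 1.**

1. *Under Assumptions A, B.1, B.2 and R.1, $\|\hat{\boldsymbol\beta}_1-\boldsymbol\beta\|_{L_2}=O_p(r_n)$. In particular, (5.1) holds.*
2. *If B.3, C.2 and R.2–R.4 also hold, then $\|\hat{\boldsymbol\beta}_2-\tilde{\boldsymbol\beta}_2\|_{L_2}=O_p(s_n)$.*

The smoothness condition C.1 is not needed, and C.2 is used only through its consequence $\sqrt M s_n=o_p(1)$. Part 2 implies (5.2) whenever $\delta_n+\kappa_n+\kappa_{\sigma,n}=O_p(\sqrt{M/n})$. The next result shows that (5.2) fails in general, and that Part 1 needs a condition such as R.1.

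**Proposition 1.** *Take $M\asymp n^{1/5}$ and $\lambda=1$.*

*(a) There is an example satisfying A, B, C and R in which the rate in (5.2) has order $n^{-2/5}$, while $s_n$ has order $n^{-1/3}$ and $n^{1/3}\|\hat{\boldsymbol\beta}_2-\tilde{\boldsymbol\beta}_2\|_{L_2}\to1/16$ in probability.*

*(b) There is an example satisfying A, B.1 and B.2, but not R.1, in which $\|\hat{\boldsymbol\beta}_1-\boldsymbol\beta\|_{L_2}\to\infty$ in probability.*

**Remark 1.** The factor $M^{-1/2}$ in (5.2) comes from Property 4 of [12], which asserts $\|g\|_\infty\lesssim M^{-1/2}\|g\|_{L_2}$ for splines. The correct exponent is $+1/2$, as a single B-spline shows. By (a), no factor tending to zero can take its place.

**Remark 2.** Condition R.1 excludes truncation points along which $G(\tau_1(v)|v)\to0$, as in the exponential example in Remark 3 of [12]. Without R.1, our proof of Part 1 remains valid if $|\hat G-G|$ is replaced by $|1/\hat G-1/G|$ in the definition of $\delta_n$.

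## 6 Summary and further research

Under Assumptions A–C and R, both rates follow from one bound for the P-spline smoother and a cell-by-cell use of the DKW inequality. The first rate of [12] holds with a smaller penalty term. In the second, the bias of the initial fit can pass to the final fit at its full order.

The example in Proposition 1(a) also contradicts the normal limit stated for method 2 in Theorem 2 of [12] (see Remark 3). Finding the limit distribution of $\hat{\boldsymbol\beta}_2$ with the effect of the initial fit included is a natural next problem.

## 7 Appendix

### 7.1 Assumptions, definitions and properties

All bounds in the assumptions are uniform in $n$ and in the covariates.

**Assumption A.**

1. Each $U_p$ has a density on $[a_p,b_p]$ lying between two positive constants.
2. The eigenvalues of $\mathbb E(\mathbf X\mathbf X'\mid\mathbf U)$ lie between two positive constants.
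3. $\mathbf X$ is bounded.
4. $\operatorname{Var}(Y_j^*\mid V)$ is bounded for $j=1,2$.
5. $M/\min_pM_p$ is bounded.
6. $\lambda M^{3/2}/n\to0$ and $M/n\to0$.
7. $M\log M/n\to0$.
8. $\rho_n\to0$.

**Assumption B.** (1) $\delta_n=o_p(1)$. (2) $\kappa_n\to0$. (3) $\kappa_{\sigma,n}\to0$.

**Assumption C.**

1. Each $\beta_p$ is three times continuously differentiable.
2. $M^{3/2}(\delta_n+\kappa_n+\kappa_{\sigma,n}+\rho_n)=o_p(1)$, $M^2/\sqrt n\to0$ and $\lambda M^{3/2}/n\to0$.

**Assumption R.**

1. There is a $g_0>0$ such that, with probability tending to one, $G(t|v)\ge g_0$ and $\hat G(t|v)\ge g_0$ for all $v$ and all $t\le\tau_1(v)$.
2. The variance model of Section 4.2 holds. The quantities $M$, $\lambda$, $\rho_n$ and conditions A.5–A.8 refer to the mean and variance fits together. Both $\sigma$ and $\tau_1$ are bounded away from zero.
3. $\varepsilon$ has a bounded density and a finite fourth moment.
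4. There is a constant $s_0$ with $S\le s_0$ and $P(E>s_0)>0$.

In [12], R.1 is used in the proof of Lemma 1 to bound the denominators $G\hat G$. Condition R.2 is used in Lemma 3(b)–(c). The fourth moment is needed when Lemma 3(c) applies A.4 to squared residuals, and the density is used in the Taylor step of Lemma 2. Condition R.4 is the uniform form of the restriction on $\tau_2$, which Lemmas 2 and 4 need in order to stay away from the tail.

We write $\lesssim$ for an inequality up to a constant, $|\cdot|$ for the Euclidean norm, and $\|\mathbf e\|_n=|\mathbf e|/\sqrt n$ for $\mathbf e\in\mathbb R^n$. For vectors of functions, $\|\mathbf g\|_{L_2}^2=\sum_p\int g_p^2$ and $\|\mathbf g\|_\infty=\max_p\sup|g_p|$. A quantity is $O_p(r_n)$ if it is bounded by $r_n$ times a tight sequence. By A.3 and A.8, $\boldsymbol\beta$ and $m$ are bounded. Under R.2, so are $\boldsymbol\theta$ and $\sigma$.

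We use three standard facts.

**Property 1** (B-splines, [8]). The $B_{pl}$ are non-negative and sum to one over $l$. Each is supported on a bounded number of consecutive knot intervals. Under A.5, $\|\mathbf B\boldsymbol\alpha\|_{L_2}\asymp M^{-1/2}|\boldsymbol\alpha|$ uniformly in $\boldsymbol\alpha$.

**Property 2** (matrix Chernoff bound, [22]). Let $\mathbf H$ be a sum of independent positive semidefinite $\mathcal D\times\mathcal D$ matrices, each of operator norm at most $L$. If $\mathbb E\mathbf H\succeq\nu\mathbf I$, then $\mathbf H\succeq\frac\nu2\mathbf I$ with probability at least $1-\mathcal De^{-\nu/(8L)}$.

**Property 3** (DKW inequality, [20]). The empirical distribution function of i.i.d. variables $\zeta_1,\dots,\zeta_k$ is at uniform distance more than $y$ from their distribution function with probability at most $2e^{-2ky^2}$. Consequently, with the supremum taken over all intervals $I$,

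$$\mathbb E\sup_I\big|\#\{i:\zeta_i\in I\}-kP(\zeta_1\in I)\big|\lesssim\sqrt k .$$

**Definition 2.** Partition each $[a_p,b_p]$ into $M$ intervals of equal length, and call the resulting $dM$ intervals *cells*. For a cell $J$ of the $p$-th coordinate, write $i\in J$ if $U_{ip}\in J$, and put $|\mathbf g|_J=\sup_{u\in J}|g_p(u)|$. The *cell norm* is given by

$$\|\mathbf g\|_*^2=\frac1M\sum_J|\mathbf g|_J^2 .$$

Each observation belongs to exactly $d$ cells. We have

$$\|\mathbf g\|_{L_2}\lesssim\|\mathbf g\|_*\lesssim\|\mathbf g\|_\infty\le\sqrt M\,\|\mathbf g\|_*,\qquad \|\mathbf B\boldsymbol\alpha\|_*\lesssim M^{-1/2}|\boldsymbol\alpha|. \tag{7.1}$$

The first three inequalities are immediate. For the last, $|\mathbf B\boldsymbol\alpha|_J$ is at most the largest $|\alpha_{pl}|$ among the B-splines whose supports meet $J$. By A.5, each support meets a bounded number of cells.

### 7.2 Proof of Theorem 1, Part 1

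**Lemma 1.** *Assume A.1–A.3 and A.5–A.7. Let $\mathbf g$ be a non-random bounded function, which may depend on $n$, and let*

$$T_i=\mathbf X_i'\mathbf g(\mathbf U_i)+\xi_i+e_i .$$

*Suppose that, given $\mathcal X_n$, the $\xi_i$ are independent with mean zero and uniformly bounded variances. The $e_i$ are arbitrary random variables. Then*

$$\|\mathcal S\mathbf T-\mathbf g\|_*=O_p\Big(\sqrt{M/n}+\frac{\lambda M}n\|\mathbf g\|_\infty+\rho(\mathbf g)+\|\mathbf e\|_n\Big).$$

*Proof.* By A.1, A.2 and Property 1,

$$\mathbb E(\mathbf R_i'\boldsymbol\alpha)^2\gtrsim\|\mathbf B\boldsymbol\alpha\|_{L_2}^2\gtrsim|\boldsymbol\alpha|^2/M,$$

and $|\mathbf R_i|\le|\mathbf X_i|$ is bounded. Property 2 with A.6 and A.7 therefore gives $\mathbf R'\mathbf R\succeq c(n/M)\mathbf I$, for some $c>0$, with probability tending to one. On this event put $\mathbf A=\mathbf R'\mathbf R+\mathbf Q$. Since $\mathbf R'\mathbf R\preceq\mathbf A$, we have in operator norm

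$$\|\mathbf A^{-1}\mathbf R'\|^2=\|\mathbf A^{-1}\mathbf R'\mathbf R\mathbf A^{-1}\|\le\|\mathbf A^{-1}\|\lesssim M/n. \tag{7.2}$$

Choose $\boldsymbol\alpha$ with $\|\mathbf g-\mathbf B\boldsymbol\alpha\|_\infty=\rho(\mathbf g)$. As $\rho(\mathbf g)\le\|\mathbf g\|_\infty$, Property 1 gives $|\boldsymbol\alpha|\lesssim\sqrt M\|\mathbf g\|_\infty$. Write $\mathbf T=\mathbf R\boldsymbol\alpha+\boldsymbol\xi+\bar{\mathbf e}$, where $\|\bar{\mathbf e}\|_n\lesssim\|\mathbf e\|_n+\rho(\mathbf g)$. Then

$$\mathbf A^{-1}\mathbf R'\mathbf T-\boldsymbol\alpha=\mathbf A^{-1}\mathbf R'\boldsymbol\xi+\mathbf A^{-1}\mathbf R'\bar{\mathbf e}-\mathbf A^{-1}\mathbf Q\boldsymbol\alpha .$$

The matrix $\mathbf A^{-1}\mathbf R'$ has at most $dM$ rows, and $\|\mathbf Q\|\le\lambda\max_p4^{k_p}$. Hence (7.2) gives

$$\mathbb E\big(|\mathbf A^{-1}\mathbf R'\boldsymbol\xi|^2\mid\mathcal X_n\big)\lesssim\frac{M^2}n,\qquad |\mathbf A^{-1}\mathbf R'\bar{\mathbf e}|\lesssim\sqrt M\|\bar{\mathbf e}\|_n,\qquad |\mathbf A^{-1}\mathbf Q\boldsymbol\alpha|\lesssim\frac{\lambda M^{3/2}}n\|\mathbf g\|_\infty .$$

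Divide the three norms by $\sqrt M$ and apply (7.1). □

*Proof of Theorem 1, Part 1.* Let $W_i=Y_{1i}^*$ if $Z_i\le\tau_1(V_i)$, and $W_i=Z_i$ otherwise. The definition of $\kappa_n$ and (4.1) give

$$|\mathbb E(W_i\mid V_i)-m(V_i)|\le2\kappa_n .$$

By (4.1), Jensen's inequality and A.4,

$$\mathbb E(Z^2\mid V)\le\mathbb E(Y^2\mid V)\le\mathbb E(Y_1^{*2}\mid V)\lesssim1 ,$$

so $\xi_i=W_i-\mathbb E(W_i\mid V_i)$ has bounded conditional variance. Finally, $\hat Y_{1i}^*$ and $W_i$ differ only when $Z_i\le\tau_1(V_i)$. On the event in R.1 we thus have

$$|\hat Y_{1i}^*-W_i|\le(|1+\gamma|+|\gamma|)\,g_0^{-2}\,\delta_n . \tag{7.3}$$

Hence $\hat Y_{1i}^*=m(V_i)+\xi_i+e_i$ with $\|\mathbf e\|_n=O_p(\delta_n+\kappa_n)$. Lemma 1 gives

$$\|\hat{\boldsymbol\beta}_1-\boldsymbol\beta\|_*=O_p(r_n), \tag{7.4}$$

and (7.1) completes the proof. □

### 7.3 Proof of Theorem 1, Part 2

The assumptions of Part 2 are in force throughout this subsection. By C.2, $\sqrt Ms_n=o_p(1)$, and in particular $M^2/n\to0$. We abbreviate $m(V_i)$ to $m_i$, and similarly for $\sigma$, $\hat m$ and $\hat\sigma$. Put

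$$c_J=|\hat{\boldsymbol\beta}_1-\boldsymbol\beta|_J+|\hat{\boldsymbol\theta}-\boldsymbol\theta|_J,\qquad h_i=\max_{J\ni i}c_J .$$

**Lemma 2.** *We have $\|\mathbf h\|_n=O_p(s_n)$ and $\max_ih_i=o_p(1)$. With probability tending to one, all $\hat\sigma_i$ are bounded away from zero and*

$$|\hat m_i-m_i|+|\hat\sigma_i-\sigma_i|\lesssim h_i\quad\text{for all } i.$$

*Proof.* Since $0\le Z\le Y$, R.3 shows that $\mathbb E(Z^4\mid V)$ is bounded. The sums $\sum_{i\in J}(1+Z_i)^2$ therefore have means $O(n/M)$, and their variances add up over all cells to $O(n)$. The largest of these sums is thus $O_p(n/M+\sqrt n)=O_p(n/M)$. It follows that, simultaneously for all $\mathbf g$,

$$\frac1n\sum_i(1+Z_i)^2\max_{J\ni i}|\mathbf g|_J^2\le\frac1n\sum_J|\mathbf g|_J^2\sum_{i\in J}(1+Z_i)^2\le O_p(1)\,\|\mathbf g\|_*^2 . \tag{7.5}$$

Let $w_i$ be $\hat w_i$ computed with $G$, and put $T_i=w_i(Z_i-m_i)^2$. By R.1, $T_i$ has bounded conditional variance. Since $\Delta(Z-m(V))^2/G(Z|V)$ has conditional mean $\sigma^2(V)$, we also have $|\mathbb E(T_i\mid V_i)-\sigma_i^2|\le\kappa_{\sigma,n}$. Moreover,

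$$\hat T_i-T_i=(\hat w_i-w_i)(Z_i-m_i)^2+\hat w_i(\hat m_i-m_i)(\hat m_i+m_i-2Z_i).$$

By (7.1) and (7.4), $\max_i|\hat m_i-m_i|=O_p(\sqrt Mr_n)=o_p(1)$. So, by R.1 and R.2, with probability tending to one,

$$|\hat T_i-T_i|\lesssim\delta_n(1+Z_i)^2+(1+Z_i)\max_{J\ni i}|\hat{\boldsymbol\beta}_1-\boldsymbol\beta|_J .$$

Now (7.4) and (7.5) give $\|\hat{\mathbf T}-\mathbf T\|_n=O_p(r_n)$, and Lemma 1 gives $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_*=O_p(s_n)$.

The bounds on $\|\mathbf h\|_n$ and $\max_ih_i$ follow from (7.5) and (7.1), respectively. Finally, $|\hat m_i-m_i|+|\hat\sigma_i^2-\sigma_i^2|\lesssim h_i$ by A.3. This gives the remaining claims, because $\sigma$ is bounded away from zero. □

We next describe how the residuals move. By R.4 we can fix $\eta>0$ with $P(E>s_0+2\eta)>0$. Put $b=s_0+\eta$. Since $Z$ and $\tau_2$ are non-negative, there is a constant $a$ with $E,S\ge-a$. The increasing affine map

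$$\ell_i(e)=(m_i+\sigma_ie-\hat m_i)/\hat\sigma_i$$

sends $E_i$ to $\hat E_i$ and $S_i$ to $\hat S_i$. By Lemma 2 there is a constant $L$ such that, with probability tending to one,

$$|\ell_i(e)-e|\le Lh_i<\eta\qquad\text{for all } i \text{ and all } e\in[-a,b+\eta]. \tag{7.6}$$

On this event, each $i$ satisfies

$$|\hat E_i-E_i|\le Lh_i\ \text{ if }E_i\le b+\eta,\qquad \hat E_i>b\ \text{ if }E_i>b+\eta. \tag{7.7}$$

**Lemma 3.** $\sup_{t\le b}|\hat F(t)-F(t)|=O_p(s_n)$.

*Proof.* Since $E\le\varepsilon$, we have $F(b)<1$. By R.3, the cumulative hazard $\Lambda=-\log(1-F)$ is then Lipschitz on $(-\infty,b]$. Define

$$\hat N(t)=\frac1n\sum_i\Delta_i1_{\{\hat E_i\le t\}},\qquad \hat H(t)=\frac1n\sum_i1_{\{\hat E_i\ge t\}},$$

$$D(t)=\hat N(t)-\int_{-\infty}^t\hat H\,d\Lambda=\frac1n\sum_i\big\{\Delta_i1_{\{\hat E_i\le t\}}-\Lambda(\hat E_i\wedge t)\big\}.$$

Let $D_0$ be defined like $D$, with $E_i$ in place of $\hat E_i$. All suprema over $t$ below are over $t\le b$.

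*Step 1: the true residuals.* We have $E=\varepsilon\wedge C^\circ$, where $C^\circ=\{C-m(V)\}/\sigma(V)$ is independent of $\varepsilon$. Therefore

$$P(\Delta=1,E\le t)=\int_{-\infty}^tP(C^\circ\ge s)\,dF(s)=\int_{-\infty}^tP(E\ge s)\,d\Lambda(s),$$

so $D_0(t)$ has mean zero. Apply Property 3 to the $E_i$, and to the variables that equal $E_i$ when $\Delta_i=1$ and $b+1$ otherwise. This gives $\sup_t|D_0(t)|=O_p(n^{-1/2})$.

*Step 2: the estimated residuals.* By (7.7), $|\Lambda(\hat E_i\wedge t)-\Lambda(E_i\wedge t)|\lesssim h_i$. Also by (7.7), $\Delta_i1_{\{\hat E_i\le t\}}$ and $\Delta_i1_{\{E_i\le t\}}$ can differ only if $|\varepsilon_i-t|\le Lc_J$ for some cell $J\ni i$. Let $n_J$ be the number of observations in $J$, and put

$$\Omega_J=\sup_I\big|\#\{i\in J:\varepsilon_i\in I\}-n_JP(\varepsilon\in I)\big| .$$

The supremum is over all intervals, so it covers the data-dependent interval $[t-Lc_J,t+Lc_J]$. As $\varepsilon$ has a bounded density, the number of $i$ for which the indicators differ is at most a constant times

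$$\sum_J(n_Jc_J+\Omega_J)\le d\sum_ih_i+\sum_J\Omega_J .$$

The errors are independent of $\mathcal X_n$. Property 3 and the Cauchy–Schwarz inequality therefore give

$$\mathbb E\Big(\sum_J\Omega_J\;\Big|\;\mathcal X_n\Big)\lesssim\sum_J\sqrt{n_J}\le d\sqrt{nM}.$$

Thus $\sup_t|D(t)-D_0(t)|=O_p(\|\mathbf h\|_n+\sqrt{M/n})$. With Step 1 and Lemma 2, we obtain $\sup_t|D(t)|=O_p(s_n)$.

*Step 3: the product limit.* By (7.7) and the law of large numbers, there is a $c>0$ such that $\hat H(b)\ge c$ with probability tending to one. On this event, expanding the logarithm of each factor of $1-\hat F$ gives, uniformly in $t\le b$ and whether or not there are ties,

$$-\log\{1-\hat F(t)\}=\int_{(-\infty,t]}\frac{d\hat N}{\hat H}+O(n^{-1})=\Lambda(t)+\int_{(-\infty,t]}\frac{dD}{\hat H}+O(n^{-1}).$$

The function $1/\hat H$ is non-decreasing and at most $1/c$ on $(-\infty,b]$. By partial integration, the last integral is at most $2c^{-1}\sup_t|D(t)|$ in absolute value. The lemma follows because $y\mapsto e^{-y}$ is Lipschitz on $[0,\infty)$. □

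*Proof of Theorem 1, Part 2.* For $e\le s$, partial integration gives

$$\Psi(F;e,s)=\frac{sF(s)-eF(e)-\int_e^sF(t)\,dt}{1-F(e)},$$

and the same identity holds for $\hat F$. The function $F$ is Lipschitz. By Lemma 3, both $1-F(b)$ and $1-\hat F(b)$ are bounded away from zero with probability tending to one. Hence, for $e\le s$ and $e'\le s'$ in $[-a-\eta,b]$, both values of $\Psi$ below are bounded, and

$$|\Psi(\hat F;e',s')-\Psi(F;e,s)|\lesssim\sup_{t\le b}|\hat F(t)-F(t)|+|e'-e|+|s'-s| .$$

Take $(e,s)=(E_i\wedge S_i,S_i)$ and $(e',s')=(\ell_i(e),\ell_i(s))=(\hat E_i\wedge\hat S_i,\hat S_i)$. By (7.6) and Lemma 2,

$$|\hat Y_{2i}^*-Y_{2i}^*|\lesssim h_i+\sup_{t\le b}|\hat F(t)-F(t)| .$$

Lemmas 2 and 3 show that $\mathbf e=\hat{\mathbf Y}_2^*-\mathbf Y_2^*$ satisfies $\|\mathbf e\|_n=O_p(s_n)$. Finally, $\hat{\boldsymbol\beta}_2-\tilde{\boldsymbol\beta}_2=\mathcal S(\boldsymbol\xi+\mathbf e)$, where $\xi_i=Y_{2i}^*-\mathbb E(Y_{2i}^*\mid V_i)$ has bounded conditional variance by A.4. Lemma 1 with $\mathbf g=0$, followed by (7.1), completes the proof. □

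### 7.4 Proof of Proposition 1

In both examples $d=1$, $X\equiv1$, and $U$, $Y$, $C$ are independent, with $U$ and $Y$ uniform on $[0,1]$. Thus $\boldsymbol\beta\equiv1/2$, $\sigma^2\equiv1/12$ and $\rho_n=0$.

*Proof of (a).* Let $C$ be uniform on $[1/2,3/2]$, so that $G\ge1/2$ on $[0,1]$ and $P(\Delta=0)=1/8$. Take

$$\gamma=-1,\qquad\tau_1=1-n^{-1/3},\qquad\tau_2=1/4 .$$

Let $\hat G$ be any estimator with $\delta_n=O_p(n^{-2/5})$; even $\hat G=G$ is allowed.

For small $y>0$ we have $P(Z>1-y)=y(1/2+y)$. Hence $\kappa_n\asymp n^{-1/3}$ and $\kappa_{\sigma,n}=O(n^{-1/3})$. The variables $Y_1^*$ and $Y_2^*$ are bounded, $M^{3/2}n^{-1/3}\to0$ and $M^2/\sqrt n\to0$. So A, B, C and R hold, and the rate in (5.2) and $s_n$ have the stated orders.

The variable $W$ of Section 7.2 has bias

$$\mu_n=\mathbb EW-\tfrac12=\mathbb E\big(Z1_{\{Z>\tau_1\}}\big)-\mathbb E\big(Y1_{\{Y>\tau_1\}}\big)=-\tfrac12n^{-1/3}+O(n^{-2/3}).$$

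Lemma 1 with $\mathbf g\equiv1/2+\mu_n$, together with (7.3), gives $\|\hat{\boldsymbol\beta}_1-1/2-\mu_n\|_*=O_p(n^{-2/5})$.

Every censored observation exceeds $\tau_2$, so the integrals in $\Psi$ vanish for these observations. Therefore $\hat Y_{2i}^*=Y_{2i}^*+(1-\Delta_i)(\hat m_i-1/2)$, that is,

$$\hat Y_{2i}^*-\mathbb EY_{2i}^*=\frac{\mu_n}8+\underbrace{Y_{2i}^*-\mathbb EY_{2i}^*+\mu_n\big(\tfrac78-\Delta_i\big)}_{\xi_i}+\underbrace{(1-\Delta_i)\big(\hat m_i-\tfrac12-\mu_n\big)}_{e_i}.$$

The $\xi_i$ are i.i.d., bounded, centered and independent of $\mathcal X_n$. By (7.5), $\|\mathbf e\|_n=O_p(n^{-2/5})$. Lemma 1 with $\mathbf g\equiv\mu_n/8$ now gives

$$\|\hat{\boldsymbol\beta}_2-\tilde{\boldsymbol\beta}_2-\mu_n/8\|_{L_2}=O_p(n^{-2/5}). \tag{7.8}$$

Since $n^{1/3}\mu_n/8\to-1/16$, this proves (a). □

**Remark 3.** This example also satisfies Assumption D.2 of [12], which requires

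$$\frac{\sqrt n}{M}(\delta_n+\kappa_n+\kappa_{\sigma,n})+\frac{\log n}{\sqrt M}+\frac{\lambda M}{\sqrt n}+\sqrt n\rho_n\to0 .$$

By (7.2), the conditional standard error of $(\mathcal S\mathbf Y_2^*)(u)$ is $O_p(n^{-2/5})$. The second assertion of their Theorem 2 would thus give $n^{1/3}(\hat{\boldsymbol\beta}_2-\tilde{\boldsymbol\beta}_2)(u)\to0$ in probability for every $u$. By bounded convergence, $\mathbb E\int_0^1\min\{1,n^{1/3}|\hat{\boldsymbol\beta}_2-\tilde{\boldsymbol\beta}_2|\}\,du$ would tend to zero. By (7.8) it tends to $1/16$.

*Proof of (b).* Let $C$ be uniform on $[0,1]$, and take

$$\gamma=0,\qquad\tau_1=1-1/n,\qquad\tau_2=1/2,\qquad\hat G(t)=\max(1-t-n^{-1/4},\,e^{-n}).$$

Then $Y_1^*=-\log(1-Z)$ has finite variance, $Y_2^*$ is bounded, $\kappa_n\to0$ and $\delta_n\le n^{-1/4}$. So A, B.1 and B.2 hold.

The interval $[1-n^{-1/4}/2,\tau_1]$ contains $Z$ with probability of order $n^{-1/2}$. With probability tending to one it therefore contains some $Z_i$, and for this index $\hat Y_{1i}^*\ge e^nn^{-1/4}/2$. All the $\hat Y_{1j}^*$ are non-negative. Constants are not penalized, so the fitted values $\hat{\boldsymbol\beta}_1(U_j)$ have the same sum as the responses. Hence $\|\hat{\boldsymbol\beta}_1\|_\infty\ge e^nn^{-5/4}/2$. By Property 1, $\|\hat{\boldsymbol\beta}_1\|_{L_2}\gtrsim M^{-1/2}\|\hat{\boldsymbol\beta}_1\|_\infty$, which tends to infinity. □

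## References

[1] Aldroubi, A. and Gröchenig, K. (2001). Nonuniform sampling and reconstruction in shift-invariant spaces. *SIAM Review*, 43:585–620.

[2] Antoniadis, A., Gijbels, I., and Verhasselt, A. (2012). Variable selection in varying-coefficient models using P-splines. *Journal of Computational and Graphical Statistics*, 21:638–661.

[3] Belloni, A., Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. *Journal of Econometrics*, 186:345–366.

[4] Breslow, N. and Crowley, J. (1974). A large sample study of the life table and product limit estimates under random censorship. *The Annals of Statistics*, 2:437–453.

[5] Buckley, J. and James, I. (1979). Linear regression with censored data. *Biometrika*, 66:429–436.

[6] Chen, G. and Lockhart, R. A. (2001). Weak convergence of the empirical process of residuals in linear models with many parameters. *The Annals of Statistics*, 29:748–762.

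[7] Chen, X. and Christensen, T. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *Journal of Econometrics*, 188:447–465.

[8] De Boor, C. (1978). *A Practical Guide to Splines*. Springer, New York.

[9] Eilers, P. H. C. and Marx, B. D. (1996). Flexible smoothing with B-splines and penalties. *Statistical Science*, 11:89–102.

[10] Fan, J. and Gijbels, I. (1994). Censored regression: local linear approximations and their applications. *Journal of the American Statistical Association*, 89:560–570.

[11] Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. *Journal of the Royal Statistical Society, Series B*, 55:757–796.

[12] Hendrickx, K., Janssen, P., and Verhasselt, A. (2018). Penalized spline estimation in varying coefficient models with censored data. *TEST*, 27:871–895. Author version: hdl.handle.net/1942/25678.

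[13] Heuchenne, C. and Van Keilegom, I. (2007). Polynomial regression with censored data based on preliminary nonparametric estimation. *Annals of the Institute of Statistical Mathematics*, 59:273–297.

[14] Huang, J. Z. (2003). Asymptotics for polynomial spline regression under weak conditions. *Statistics & Probability Letters*, 65:207–216.

[15] Huang, J. Z., Wu, C. O., and Zhou, L. (2004). Polynomial spline estimation and inference for varying coefficient models with longitudinal data. *Statistica Sinica*, 14:763–788.

[16] Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics*, 17:3008–3049.

[17] Koul, H., Susarla, V., and Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. *The Annals of Statistics*, 9:1276–1288.

[18] Leurgans, S. (1987). Linear models, random censoring and synthetic data. *Biometrika*, 74:301–309.

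[19] Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. *The Annals of Statistics*, 24:307–335.

[20] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18:1269–1283.

[21] Sandqvist, O. L. (2024). A doubly robust learner for regression and inference with right-censored outcomes. arXiv:2411.04909.

[22] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434.

[23] Van Keilegom, I. and Akritas, M. G. (1999). Transfer of tail information in censored regression models. *The Annals of Statistics*, 27:1745–1784.

[24] Yang, S. J., El Ghouch, A., and Van Keilegom, I. (2014). Varying coefficient models having different smoothing variables with randomly censored data. *Electronic Journal of Statistics*, 8:226–252.
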